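# Adaptive Local Ratio with an Explicit Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mestre's adaptive local-ratio algorithm schedules unit-length data transfers with the aim of minimizing the weighted sum of disk completion times. Its approximation ratio is exactly $1+\phi$, where $\phi$ is the golden ratio. The algorithm finds its weight functions, or *models*, by linear programming, and the original analysis studies a nonlinear program derived from the dual. We give a short, elementary proof of the theorem, including tightness. For the upper bound we write down a model and verify it with the inequality of arithmetic and geometric means. For the lower bound we use one random permutation. The explicit model also gives a polynomial-time $(1+\phi)$-approximation that solves no linear program.

**Key words.** local-ratio technique, approximation algorithms, data migration, golden ratio

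**AMS subject classifications.** 68W25, 90B35, 90C27

## 1. Introduction

The local-ratio technique of Bar-Yehuda and Even [2] rests on linearity. Suppose that the input weights are a nonnegative combination of other weight functions, called *models*. A solution that is within a factor $\alpha$ of optimal under every model is then within a factor $\alpha$ under the input weights. The survey [1] describes many applications.

Models are usually designed by hand. Mestre [8] proposed instead to compute the best available model in each iteration by solving a linear program (LP). For data migration this lowered the approximation ratio from 3 to $1+\phi$, where $\phi=(1+\sqrt5)/2$. Since those models are defined implicitly, his proof that they are always good is indirect. This paper shows that a good model can be given by a formula.

### 1.1. Our results

In the *data migration* problem, disks are the vertices of a multigraph and unit-length transfers are its edges. A disk takes part in at most one transfer at a time, and it finishes when all its transfers are done. The objective is the weighted sum of the finishing times.

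We reprove the main theorem of [8] (Theorems 3.5 and 3.8 there, with the extension to multigraphs). It says that the worst-case local ratio equals $1+\phi$, that the algorithm is a $(1+\phi)$-approximation, and that this factor is tight.

Each iteration of the algorithm considers $\Delta$ edges with a common endpoint, whose other endpoints have degrees $d_1,\dots,d_\Delta$. If some $d_i$ is at least $\Delta/\phi$, we put all the weight on that index. Otherwise we use

$$\hat w_i=(\Delta/\phi-d_i)^{-1/\phi^2}.$$

The analysis of this model (Lemma 4.1) consists of one inequality in two real variables and one integral. It replaces the following steps of [8]:

- the passage by LP duality to a nonlinear program;
- two structural lemmas on the optima of that program, one proved by a row-by-row exchange argument;
- the resulting estimate $1+\phi+2/(\Delta-1)$;
- a doubling lemma that removes the error term.

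For the lower bound we describe a random permutation directly, so neither duality nor the integrality of the assignment polytope is needed.

In section 5 we use the formula to obtain a polynomial-time $(1+\phi)$-approximation without linear programming, which [8, section 6] asks for. We also recover the LP rounding theorem of [8].

### 1.2. Related work on data migration

Kim [6] proved the problem NP-hard and gave a 3-approximation by LP rounding. Gandhi and Mestre [4] obtained the same factor with a primal-dual algorithm. Mestre [8] reached $1+\phi$ with an analysis modeled on the factor-revealing programs of Jain et al. [5].

Recently Rohwedder and Schnaars [9] refined Mestre's analysis to get a schedule of cost at most $(1+\phi)\mathrm{OPT}-\frac12\sum_v w(v)$. Combining this with iterated rounding, they obtained a 2.617-approximation. We do not improve on that ratio. We know of no earlier proof of the $1+\phi$ bound that uses an explicit model.

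Several parts of our argument are taken from earlier work and proved here for completeness. The algorithm and the reduction in section 3 come from [4, 8], and Lemma 2.1 is due to Gandhi and Mestre [4]. The hard degree sequence and the tree in section 4 are small modifications of those in [8, Lemmas 4.4 and 3.7]. Our random permutation imitates the fractional assignment of [8, Lemma 4.4] by means of systematic sampling [7]. The main new ingredient is Lemma 4.1.

## 2. Algorithmic framework

Let $G=(V,E)$ be a loopless multigraph with weights $w:V\to\mathbb R_{\ge0}$. We discard isolated vertices and write $[n]=\{1,\dots,n\}$. A *schedule* $A$ gives each edge a positive integer slot, so that edges with a common endpoint get different slots. Let $C_A(v)$ be the last slot used at $v$. The cost of $A$ is $w(A)=\sum_v w(v)C_A(v)$, and $\mathrm{OPT}$ is the minimum cost.

A *degree sequence* is a vector $d=(d_1,\dots,d_\Delta)$ of positive integers. A *model* for $d$ is a nonzero vector $\hat w\in\mathbb R_{\ge0}^\Delta$.

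**Algorithm 1.** ALR (adaptive local ratio [8]).

1. Set $r\leftarrow w$. All vertices are unlabeled.
2. While some vertex is unlabeled:
   - (a) Pick a vertex $u$ with the largest number $\Delta$ of edges to unlabeled vertices. List these edges in input order as $uv_1,\dots,uv_\Delta$, and let $d_i=\deg_G(v_i)$. The $v_i$ need not be distinct.
   - (b) Choose a model $\hat w$ for $d$. View it as a function on $V$ by setting $\hat w(v)=\sum_{i:v_i=v}\hat w_i$.
   - (c) Set $r\leftarrow r-\epsilon\hat w$, with $\epsilon$ as large as possible subject to $r\ge0$.
   - (d) Give the label $\ell(v_i)=\Delta$ to each $v_i$ with $r(v_i)=0$.
3. Sort the edges $xy$ lexicographically by the key $(\min\{\ell(x),\ell(y)\},\max\{\ell(x),\ell(y)\})$.
4. In this order, put each edge in the first slot that is free at both endpoints. Return the resulting schedule $S$.

Every iteration labels at least one vertex, and $\Delta$ never increases. At the end $r=0$, so $w$ is a nonnegative combination of the chosen models. For a fixed $y$, the key of $xy$ is strictly increasing in $\ell(x)$.

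**Lemma 2.1** (Gandhi and Mestre [4]). *For any choice of models, $C_S(v)\le\deg(v)+\ell(v)-1$ for all $v\in V$.*

*Proof.* Fix an edge $e=vy$, and let $X=\{x:\ell(x)\le\ell(v)\}$. At the start of the first iteration with $\Delta=\ell(v)$, all of $X$ is unlabeled. Hence at most $\ell(v)$ edges join $y$ to $X$. These include $e$ and every edge at $y$ that precedes $e$ in the sorted order. So when $e$ is inserted, at most $\ell(v)-1$ slots are taken at $y$ and at most $\deg(v)-1$ at $v$. ∎

## 3. The local ratio of a model

**Definition 3.1.** For a degree sequence $d$ and a model $\hat w$, let

$$\mathrm{UB}(d,\hat w)=\sum_i\hat w_i(d_i+\Delta-1),\qquad \mathrm{LB}(d,\hat w)=\min_\sigma\sum_i\hat w_i\max\{d_i,\sigma(i)\},$$

where $\sigma$ ranges over the permutations of $[\Delta]$. The *local ratio* of $\hat w$ is $\mathrm{UB}/\mathrm{LB}$. Let $\rho(d)$ be the minimum local ratio of a model for $d$, and let $\rho=\sup_d\rho(d)$.

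The minimum exists because the local ratio is invariant under scaling and continuous on the unit simplex. A *rule* assigns a model to each degree sequence, for use in step 2(b). The rule is *optimal* if its model always attains $\rho(d)$. The algorithm of [8] is ALR with an optimal rule, computed by an LP.

**Lemma 3.2.** *If every model chosen by ALR has local ratio at most $\alpha$, then $w(S)\le\alpha\,\mathrm{OPT}$.*

*Proof.* Consider one iteration. Each $v_i$ is labeled in this iteration or later, so $\ell(v_i)\le\Delta$. Lemma 2.1 gives $\hat w(S)\le\mathrm{UB}(d,\hat w)$.

An optimal schedule $A$ puts the edges $uv_i$ in distinct slots. If $\sigma(i)$ is the rank of the $i$th edge among them, then $C_A(v_i)\ge\max\{d_i,\sigma(i)\}$. Hence $\hat w(A)\ge\mathrm{LB}(d,\hat w)$, and so $\hat w(S)\le\alpha\hat w(A)$. Multiply by $\epsilon$ and sum over the iterations. ∎

**Theorem 3.3** (Mestre [8]). *We have $\rho=1+\phi$. With an optimal rule, ALR is a $(1+\phi)$-approximation for unit-length data migration on loopless multigraphs. There is no rule with which ALR achieves a smaller factor, even on trees.*

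We prove the theorem in the next section.

## 4. A tight bound for $\rho$

Put $p=1/\phi$ and $q=1/\phi^2$. We will use the identities

$$p+q=1,\qquad q=p^2,\qquad 1/q=1+\phi.$$

**Lemma 4.1.** *Let $d$ be a degree sequence. If $d_i\ge p\Delta$ for some $i$, let $\hat w$ be the indicator vector of one such $i$. Otherwise let $\hat w_i=(p\Delta-d_i)^{-q}$ for all $i$. Then*

$$\sum_i\hat w_i(d_i+\Delta)\le(1+\phi)\,\mathrm{LB}(d,\hat w).$$

*Proof.* In the first case, $d_i+\Delta\le(1+\phi)d_i$ and $\mathrm{LB}(d,\hat w)\ge d_i$.

For the second case, define the increasing function

$$g(b)=\begin{cases}p\,b^{p}&\text{if }b\ge0,\\ -(|b|/p)^{p}&\text{if }b<0.\end{cases}$$

We claim that for all $a>0$ and all real $b$,

$$\min\{a,b\}-qa\le a^q g(b).\tag{4.1}$$

If $b\ge0$, the left side is at most $(1-q)\min\{a,b\}\le p\,a^qb^p$. If $b<0$, then (4.1) says that $qa+p(|b|/p)\ge a^q(|b|/p)^p$, which is the weighted inequality of arithmetic and geometric means.

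Take $a=p\Delta-d_i$ and $b=p\Delta-t$. Since $p(1-q)=q$, the left side of (4.1) equals $q(d_i+\Delta)-\max\{d_i,t\}$. Dividing by $a^q$, we get

$$\hat w_i\bigl(q(d_i+\Delta)-\max\{d_i,t\}\bigr)\le g(p\Delta-t)\qquad\text{for all }i\text{ and }t.\tag{4.2}$$

The right side does not depend on $i$. Set $t=\sigma(i)$ for a permutation $\sigma$ attaining $\mathrm{LB}(d,\hat w)$, and sum over $i$. As $g$ is increasing,

$$q\sum_i\hat w_i(d_i+\Delta)-\mathrm{LB}(d,\hat w)\le\sum_{t=1}^{\Delta}g(p\Delta-t)\le\int_{-q\Delta}^{p\Delta}g(b)\,db=0.\tag{4.3}$$

The integral vanishes because the substitution $b=-ps$ turns the part over $[-q\Delta,0]$ into $-\int_0^{p\Delta}p\,s^p\,ds$, which cancels the part over $[0,p\Delta]$. ∎

Equality holds in (4.2) at the early time $t=d_i$ and at the late time $t=\Delta-pd_i$. The next lemma sends each index close to one of these two times.

**Lemma 4.2.** *Let $d_i=\lceil pi\rceil+1$ for $i\in[\Delta]$. There is a random permutation $\sigma$ of $[\Delta]$ such that, for all $i$,*

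$$(1+\phi)\,\mathbb E\bigl[\max\{d_i,\sigma(i)\}\bigr]\le d_i+\Delta+4.$$

*Proof.* Draw $\theta$ uniformly from $[0,1)$ and put $m_i=\lfloor pi+\theta\rfloor$. Then $m_0=0$, $m_i\le d_i-1$, and $\mathbb E[m_i]=pi$. Call $i$ *early* if $m_i=m_{i-1}+1$, and *late* if $m_i=m_{i-1}$. Each index is early with probability $p$ and late with probability $q$.

Going through the indices in increasing order, give the early ones the values $1,2,\dots$ and the late ones the values $\Delta,\Delta-1,\dots$. This defines a permutation $\sigma$. If $i$ is early, then $\sigma(i)=m_i\le d_i$. If $i$ is late, then $\sigma(i)=\Delta+1-(i-m_i)\le d_i+\Delta-i$. Therefore

$$\mathbb E\bigl[\max\{d_i,\sigma(i)\}\bigr]\le d_i+q(\Delta-i).$$

Multiplied by $1+\phi$, the right side becomes $d_i+\Delta+(\phi d_i-i)$. Finally, $\phi d_i-i<2\phi<4$. ∎

**Lemma 4.3.** *For every rule and every $\Delta\ge6$ there is a weighted tree with $\mathrm{OPT}>0$ on which ALR has cost at least $(1+\phi)(1-7/\Delta)\,\mathrm{OPT}$.*

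*Proof.* Take $d$ from Lemma 4.2. Since $q\Delta\ge2$, we have $2\le d_i\le\Delta-1$. Let $\hat w$ be the model that the rule assigns to $d$. Build a tree whose root has children $v_1,\dots,v_\Delta$, in this order. Give $v_i$ exactly $d_i-1$ children, and attach $\Delta-2$ leaves to each of those. The weight of $v_i$ is $\hat w_i$, and all other weights are zero.

Every vertex except the root has degree less than $\Delta$. So the first iteration picks the root, subtracts all the weight, and gives every $v_i$ the label $\Delta$. All later labels are smaller. At each child of $v_i$, the leaf edges therefore precede the edge to $v_i$, and they fill the slots $1,\dots,\Delta-2$. The $d_i-1$ edges from $v_i$ to its children take distinct slots after these. Hence

$$w(S)\ge\sum_i\hat w_i(d_i+\Delta-3).$$

Now take $\sigma$ from Lemma 4.2. Put the edge from the root to $v_i$ in slot $\sigma(i)$. Put the other $d_i-1$ edges at $v_i$ in distinct remaining slots of $[\max\{d_i,\sigma(i)\}]$, and schedule the leaf edges last. The expected cost of this schedule bounds the optimum, so

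$$(1+\phi)\,\mathrm{OPT}\le\sum_i\hat w_i(d_i+\Delta+4).$$

The lemma follows because $(d_i+\Delta-3)/(d_i+\Delta+4)\ge1-7/\Delta$. ∎

*Proof of Theorem 3.3.* Lemma 4.1 gives $\rho\le1+\phi$. By Lemma 3.2, ALR with an optimal rule is a $\rho$-approximation. By Lemma 4.3 with $\Delta\to\infty$, no rule achieves a factor below $1+\phi$, even on trees. In particular, $\rho\ge1+\phi$. ∎

## 5. Two variants of the algorithm

The results of this section are not needed for Theorem 3.3. First we remove the LP from the algorithm. The models of Lemma 4.1 need not be rational, but the lemma has $d_i+\Delta$ where $\mathrm{UB}$ has $d_i+\Delta-1$, and this slack pays for rounding them.

**Theorem 5.1.** *For rational weights and explicitly listed edges, ALR can be implemented as a polynomial-time $(1+\phi)$-approximation that solves no LP.*

*Proof.* Use the model $\hat w$ of Lemma 4.1. In the first case it is already integral. In the second case $d_i<\Delta$ and $\hat w_i\ge1/\Delta$. Replace $\hat w_i$ by an integer $\hat w_i'$ with

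$$4\Delta^2\hat w_i\le\hat w_i'\le4\Delta^2\hat w_i+2\le4\Delta^2\hat w_i\Bigl(1+\frac1{2\Delta}\Bigr).$$

Since $(1+\frac1{2\Delta})(d_i+\Delta-1)\le d_i+\Delta$, Lemma 4.1 gives

$$\mathrm{UB}(d,\hat w')\le4\Delta^2\sum_i\hat w_i(d_i+\Delta)\le(1+\phi)\,\mathrm{LB}(d,\hat w').$$

The approximation guarantee follows from Lemma 3.2.

For the running time, note that $(p\Delta-d_i)(d_i+\phi\Delta)=\Delta^2-\Delta d_i-d_i^2$ is an integer. Its sign tells us which case applies, and in the second case we get $p\Delta-d_i\ge1/(3\Delta)$. Thus $\hat w_i'$ has $O(\log\Delta)$ bits and can be found by evaluating a power to $O(\log\Delta)$ bits of precision. There are at most $|V|$ iterations. Each multiplies a common denominator of the values $r(v)$ by an integer of $O(\log|E|)$ bits, and $0\le r\le w$ throughout. ∎

The second variant, from [8, section 5], uses the fractional local-ratio technique [3]. It first minimizes $\sum_v w(v)C_v$ over variables $C_v$ and $x_{e,t}\ge0$, where $t\in[|E|]$, subject to

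$$\sum_t x_{e,t}=1,\qquad\sum_{e\ni v}x_{e,t}\le1,\qquad\sum_t\max\{\deg(v),t\}\,x_{e,t}\le C_v\quad(v\in e).$$

An optimal schedule without empty slots gives a feasible solution, so the LP value is at most $\mathrm{OPT}$. The variant then runs ALR, choosing as its model the indicator of an index $i$ that minimizes $(d_i+\Delta-1)/C_{v_i}$.

**Theorem 5.2** (Mestre [8]). *This variant returns a schedule of cost at most $(1+\phi)\sum_v w(v)C_v$.*

*Proof.* By Lemma 2.1 and linearity, it suffices to find in each iteration an index $i$ with $d_i+\Delta\le(1+\phi)C_{v_i}$. Any index with $d_i\ge p\Delta$ will do, since $C_{v_i}\ge d_i$.

If there is no such index, let $e_i$ be the edge $uv_i$, and take $\hat w$ and $g$ from Lemma 4.1. Multiply (4.2) by $x_{e_i,t}$ and sum over $i$ and $t$. The numbers $\lambda_t=\sum_i x_{e_i,t}$ lie in $[0,1]$ and add up to $\Delta$, and $g(p\Delta-t)$ decreases in $t$. So by (4.3),

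$$\sum_i\hat w_i\bigl(q(d_i+\Delta)-C_{v_i}\bigr)\le\sum_t\lambda_t\,g(p\Delta-t)\le\sum_{t=1}^\Delta g(p\Delta-t)\le0.$$

All $\hat w_i$ are positive, so some index has the required property. ∎

## 6. Concluding remarks

With the unrounded models of Lemma 4.1, the proof of Lemma 3.2 gives $\hat w(S)+\sum_v\hat w(v)\le(1+\phi)\hat w(A)$ in each iteration. In exact real arithmetic, ALR with these models therefore satisfies

$$w(S)\le(1+\phi)\,\mathrm{OPT}-\sum_v w(v),$$

which is a bound of the kind used in [9].

Lemma 4.3 shows that changing the rule cannot lower the multiplicative constant of ALR. It would be interesting to know whether a different scheduling stage gives a factor below $1+\phi$ without linear programming.
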